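\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathcal{S}^{p-1}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{\bf A sharp existence threshold for multivariate quantiles, M-quantiles and expectiles in the convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which univariate M-quantiles can be extended to multivariate responses by a continuous estimating equation whose root is unique and never leaves the convex hull of the data. We treat general equations in dimension three or more and weighted residual equations in dimension two. The M-quantile of level $\tau<1/2$ with score $\psi$ has such an extension if and only if
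\[
\log\frac{1-\tau}{\tau}\le\inf_{x>0,\;m>0}\Big\{\log\frac{\psi(e^m x)}{\psi(x)}+\frac{\pi^2}{m}\Big\}.
\]
Hence quantiles and Huber M-quantiles cannot be extended to any level below $1/2$, while expectiles can be extended exactly when $\tau\ge 1/(1+e^{2\pi})$. Beyond the threshold there is not even a continuous rule for choosing among the roots. In particular, the equation of Kokic, Breckling and L\"ubke, on which multivariate unconditional M-quantile regression is based, has multiple roots for some Gaussian mixture at every non-central level and every finite tuning constant. We then give an explicit family with unique roots, nested contours and asymptotically normal estimators, whose influence function can be made to grow at the slowest rate that the level permits.
\end{abstract}

\noindent{\it Keywords:} Estimating Equation, Harnack Inequality, Identification, Influence Function, Multivariate Data

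\section{Introduction}\label{sec:intro}

When interest lies in the tails of a response, the quantiles of \citet{koenker} and the expectiles of \citet{newey} are the standard summaries. Both are M-quantiles \citep{bc}, that is, roots of an estimating equation in which positive and negative residuals receive the weights $\tau$ and $1-\tau$. The level $\tau$ selects a part of the distribution, and a score function controls the effect of outliers. In one dimension these two choices are independent. The equation also supplies an influence function, which is what the unconditional regression of \citet{firpo} requires.

For a multivariate response, the classical extensions minimize a convex loss \citep{bc,chaudhuri,herrmann}. Their existence and uniqueness are well understood \citep{konen}. However, they can fall outside the convex hull of the data \citep{bkl,girard}. In a survey of wealth and consumption, for example, the reported quantile may be a combination that no household, and no average of households, attains.

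To remove this defect, \citet{bkl} and \citet{kokic} dropped the loss and multiplied each residual by a positive weight that depends on its angle with a chosen direction. Every root is then a weighted mean of the data. \citet{merlo} built their unified unconditional regression for multivariate quantiles, M-quantiles and expectiles on this equation. They treat its root as a well-defined parameter with nested contours, and they assume that the derivative matrix is positive definite. The equation is not the gradient of a loss, and we know of no earlier result on the uniqueness of its root.

Other approaches leave the framework of a fixed equation for a point. They include quantile hyperplanes \citep{hps,daouia}, the M-extremiles of \citet{extremiles}, whose weights depend on the unknown distribution, and transport quantiles \citep{cghh}, whose influence function has infinite variance \citep{gonzalez}. It has thus remained unclear whether the aim of \citet{bkl} can be achieved, with their weights or with any others.

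Here we answer this question by a necessary and sufficient condition on the level and the score. In dimension two or more, the two can no longer be chosen independently. To reach level $\tau$, the score must grow at least like $x^{\alpha(\tau)}$, where
\begin{equation}\label{eq:alpha}
\alpha(\tau)=\frac{1}{4\pi^2}\log^2\frac{1-\tau}{\tau},
\end{equation}
and this rate is attained. Bounded scores are therefore confined to $\tau=1/2$. Expectiles can go as far as $\tau=1/(1+e^{2\pi})\approx0.00186$ and no further. On the positive side, $\alpha(\tau)$ is small at the usual levels. At $\tau=0.10$ we obtain a multivariate M-quantile that is unique, lies in the convex hull, has nested contours and is asymptotically normal even for Cauchy data.

The closest results that we know on uniqueness for all distributions are those of \citet{bp1,bp2}. They treat a scalar parameter, for which no threshold arises. Our proof starts from a separation argument of the kind used by \citet{osband}. Its main step is a sharp inequality for estimating functions, which has the form of the parabolic Harnack inequality of \citet{liyau} with the logarithm of the radius in place of time. We derive it from the planar Blaschke--Santal\'o inequality \citep{santalo}, and we reverse it with a Hopf--Lax formula. That a convex hull requirement becomes rigid in dimension three is known for Fermat points in normed spaces \citep{benitez}.

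The paper proceeds as follows. Section~\ref{sec:pre} defines the class of equations. Section~\ref{sec:met} gives the characterization, the optimal family and its asymptotic properties. Section~\ref{sec:app} applies the results to the equation of \citet{kokic}, and Section~\ref{sec:con} lists what is left open. All proofs are in the Supplementary Materials at the end of the paper.

\section{Notation and preliminary results}\label{sec:pre}

A \emph{score} is a continuous nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ of at most polynomial growth. The univariate M-quantile of level $\tau$ has the estimating function
\[
\psi_\tau(x)=\tau\,\psi(x)\quad(x>0),\qquad \psi_\tau(x)=-(1-\tau)\,\psi(-x)\quad(x<0).
\]
The scores $1$, $\min(x/c,1)$ and $x$ give quantiles, Huber M-quantiles and expectiles. The score $x^\alpha$ gives the $L^{1+\alpha}$-quantiles of \citet{chen}. By symmetry we take $\tau<1/2$, and we write $\lambda_\tau=\log\{(1-\tau)/\tau\}$.

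Let $p\ge2$, let $\Sph$ be the unit sphere of $\R^p$, and fix a direction $u\in\Sph$. A prime denotes transposition, and $d(r_1,r_2)\in[0,\pi]$ is the angle between two nonzero vectors. For $g:\R^p\to\R^p$ with $g(0)=0$, a \emph{root} of a distribution $P$ is a solution $\theta$ of
\begin{equation}\label{eq:root}
\int g(y-\theta)\,dP(y)=0.
\end{equation}
We consider the following conditions.
\begin{enumerate}
\item[(C1)] The function $g$ is continuous on $\R^p\setminus\{0\}$, satisfies $\nm{g(r)}\le C(1+\nm r)^K$ for some $C$ and $K$, and points towards the observation: $r'g(r)>0$ for $r\ne0$.
\item[(C2)] Every root of a finitely supported distribution lies in the convex hull of its support.
\item[(C3)] There is a vector $b$ such that $g(xu)=\psi_\tau(x)\,b$ for all real $x\neq0$.
\end{enumerate}
Condition C3 says that $g$ extends the univariate M-quantile: on lines parallel to $u$, equation \eqref{eq:root} is the univariate one. No rotational symmetry, scale equivariance or differentiability is assumed.

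We call $g$ \emph{weighted} if $g(r)=W(r)\,r$ for $r\ne0$, with a scalar $W(r)>0$. A weighted $g$ satisfies C2, because a root that is not a support point is a weighted mean of the support points. For $p\ge3$ there are essentially no other examples.

\begin{lemma}\label{lem:form}
Let $p\ge3$ and let $g$ satisfy C1 and C2. Then $A^{-1}g$ is weighted for some invertible matrix $A$.
\end{lemma}

We call $g$ \emph{admissible} for $(\psi,\tau,u)$ if it satisfies C1--C3 and, when $p=2$, is weighted.

Let $\GM$ be the class of finite mixtures of distributions $\mathcal N(a,\sigma^2I_p)$, with $a\in\R^p$ and $\sigma>0$. These have smooth positive densities and moments of all orders. A \emph{continuous selection} is a map $T$ that assigns a root to each $P\in\GM$ and, for any fixed finite set of components, is continuous in the mixing weights on the closed simplex. Influence functions are derivatives along mixtures, so this is a weak requirement on a functional to which they are to be applied.

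\section{Methodology}\label{sec:met}

In this section, we characterize the scores and levels that have a multivariate extension. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\psi)=\inf_{x>0,\;m>0}\Big\{\log\frac{\psi(e^mx)}{\psi(x)}+\frac{\pi^2}{m}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $p\ge2$, $u\in\Sph$ and $\tau\in(0,\frac12)$, and let $\psi$ be a score. The following are equivalent.
\begin{enumerate}
\item[(i)] For some admissible $g$, every $P\in\GM$ has at most one root.
\item[(ii)] Some admissible $g$ has a continuous selection.
\item[(iii)] $\lambda_\tau\le\Lambda(\psi)$.
\end{enumerate}
When they hold, there is a continuous, weighted, admissible $g$ with the following property. If $P$ is not concentrated on a line and $\int\psi(\nm y+a)\,dP(y)<\infty$ for all $a>0$, then $P$ has exactly one root, and it lies in the relative interior of the convex hull of the support.
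\end{theorem}
\begin{proof}
The proof is given in Sections~\ref{s:nec} and~\ref{s:suf}.
\end{proof}

The threshold does not depend on $p$. It comes from the following inequality, which every weighted admissible $g$ with unique roots must satisfy:
\begin{equation}\label{eq:harnack}
\nm{g(-e^{-m}r)}\le e^{\pi^2/m}\,\nm{g(r)}\qquad(r\ne0,\ m>0).
\end{equation}
In one dimension, the positive and negative residuals are separated by the origin, and their weights are unrelated. In the plane they are joined by spirals around the origin. Uniqueness limits how fast the weight can change along a spiral, and \eqref{eq:harnack} is the total change allowed in half a turn.

\begin{corollary}\label{cor:price}
\begin{enumerate}
\item[(a)] If $\psi$ is bounded, conditions (i)--(iii) fail for every $\tau<\frac12$.
\item[(b)] If $\psi(x)=x^\alpha$, they hold if and only if $\tau\ge\tau^\star(\alpha)=1/(1+e^{2\pi\sqrt\alpha})$, that is, $\alpha\ge\alpha(\tau)$.
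\item[(c)] Whenever they hold, $\psi(tx)\ge e^{-\lambda_\tau/2}\,t^{\alpha(\tau)}\psi(x)$ for all $x>0$ and $t\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The proof is given in Section~\ref{s:cor}.
\end{proof}

\begin{remark}
Neither the convex hull condition nor continuity can be dropped. Geometric quantiles satisfy C1 and C3 and are unique on $\GM$ at every level. The discontinuous weight $W(r)=|\tau-1\{u'r<0\}|$ gives a unique root in the convex hull at every level. Its projection on $u$ is the expectile of $u'Y$, as in the hyperplane approach of \citet{daouia}. The sample version of this root jumps when an observation crosses the hyperplane.
\end{remark}

\subsection{Estimation}\label{sub:est}

We now attain the optimal growth rate with a single family covering all directions and all attainable levels. For $\alpha>0$ and $\nm v\le1$, let $g_v(0)=0$ and
\begin{equation}\label{eq:family}
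g_v(r)=\nm r^{\alpha-1}\exp\Big\{-2\sqrt\alpha\,\arcsin\frac{v'r}{\nm r}\Big\}\,r .
\end{equation}
For $\tau\in[\tau^\star(\alpha),\frac12)$ put $v(\tau,u)=\sin\{\lambda_\tau/(4\sqrt\alpha)\}\,u$. Then $g_{v(\tau,u)}$ is admissible for the score $x^\alpha$, with $b=u/\sqrt{\tau(1-\tau)}$.

\begin{theorem}\label{thm:family}
Let $Y$ have a distribution that is not concentrated on a hyperplane, with $\E\nm Y^\alpha<\infty$. Then $\E[g_v(Y-\theta)]=0$ has a unique solution $\theta_v$ for each $\nm v\le1$, and $\theta_v$ is interior to the convex hull of the support. The map $v\mapsto\theta_v$ is a homeomorphism of the closed unit ball onto its image. In particular, the contours
\[
\{\theta_{v(\tau,u)}:u\in\Sph\},\qquad \tau^\star(\alpha)\le\tau<\tfrac12,
\]
are disjoint topological spheres that bound nested regions. Finally, $\theta_{Ov}(aOY+z)=aO\,\theta_v(Y)+z$ for $a>0$, $z\in\R^p$ and orthogonal $O$.
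\end{theorem}
\begin{proof}
The proof is given in Section~\ref{s:fam}.
\end{proof}

Given a sample $Y_1,\dots,Y_n$, the estimator $\widehat\theta_v$ solves $\sum_i g_v(Y_i-\theta)=0$. Theorem~\ref{thm:family} applies to the empirical distribution, so the sample contours are also nested and lie inside the convex hull. The choice $\alpha=\alpha(\tau_0)$ covers all levels down to $\tau_0$, and by Corollary~\ref{cor:price} no more slowly growing score does.

\subsection{Asymptotic properties}\label{sub:asym}

We use the following assumptions.
\begin{enumerate}
\item[(A1)] $Y$ has a density that is bounded on compact sets.
\item[(A2)] $Y_1,\dots,Y_n$ are independent copies of $Y$.
\item[(A3)] $\E\nm Y^{2\alpha}<\infty$.
\end{enumerate}
Let $\nabla g_v$ be the Jacobian matrix of $g_v$, which exists almost everywhere, and put
\[
M=\E[\nabla g_v(Y-\theta_v)],\qquad D=\E[g_v(Y-\theta_v)\,g_v(Y-\theta_v)'].
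\]

\begin{theorem}\label{thm:clt}
Under A1--A3, for every $\nm v\le1$, the matrix $M$ is finite and $h'Mh>0$ for $h\ne0$. The influence function of $\theta_v$ is $IF(y)=M^{-1}g_v(y-\theta_v)$, and
\[
\sqrt n\,(\widehat\theta_v-\theta_v)=\frac1{\sqrt n}\sum_{i=1}^nIF(Y_i)+o_p(1)\ \overset{d}{\to}\ \mathcal N\big(0,\,M^{-1}D\,(M^{-1})'\big).
\]
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{s:fam}.
\end{proof}

Identification and the invertibility of $M$ are thus conclusions rather than assumptions. The recentered influence function $\theta_v+IF(y)$ involves no density, so it can serve as the response in the regression of \citet{merlo}.

\section{Application}\label{sec:app}

In this section, we apply the results to the equation of \citet{kokic}. It uses
\begin{equation}\label{eq:kbl}
g(r)=\eta\big(d(r,u)\big)\,\frac{r}{\max(c,\nm r)}\quad(0\le c<\infty),\qquad g(r)=\eta\big(d(r,u)\big)\,r\quad(c=\infty),
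\end{equation}
where $\eta$ is continuous and positive on $[0,\pi]$, with $\eta(0)=2\tau$ and $\eta(\pi)=2(1-\tau)$. The default choice is $\eta(\varphi)=1-(1-2\tau)\cos\varphi$.\footnote{This is the case $\delta=1$ of \citet{merlo}. We read the second branch of their weight with $1+\cos\varphi$ in place of $1-\cos\varphi$, as their univariate reduction requires.}

\begin{corollary}\label{cor:kbl}
Let $p\ge2$, $u\in\Sph$ and $\tau\in(0,\frac12)$. In each of the following cases, some finite Gaussian mixture has at least two roots for \eqref{eq:kbl}, and there is no continuous selection:
\begin{enumerate}
\item[(a)] $c<\infty$ and $\eta$ is arbitrary;
\item[(b)] $c=\infty$, $\eta$ is arbitrary and $\tau<1/(1+e^{2\pi})$;
\item[(c)] $c=\infty$, $\eta$ is the default and $\tau<\frac12(1-\sqrt{27/32})\approx0.0407$.
\end{enumerate}
For $c=\infty$, the default $\eta$ and $\tau\ge\frac12(1-2/\sqrt5)\approx0.0528$, every distribution with a finite mean that is not concentrated on a line has exactly one root.
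\end{corollary}
\begin{proof}
The proof is given in Section~\ref{s:cor}.
\end{proof}

A particular distribution may still have a single root, and a root with a nonsingular derivative matrix can be followed locally. The corollary shows that these local branches do not fit together into one continuous functional. When $c<\infty$, no change of the angular weight or of the tuning constant repairs this.

Table~\ref{tab:alpha} gives the growth needed for a repair. \citet{merlo} work at $\tau=0.10$ and at its mirror image $0.90$. At this level the family \eqref{eq:family} can be used with $\alpha=0.123$, and Theorem~\ref{thm:clt} then asks only for a moment of order $0.246$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\tau$ & 0.25 & 0.10 & 0.05 & 0.01 & 0.001\\
\midrule
$\alpha(\tau)$ & 0.031 & 0.123 & 0.220 & 0.535 & 1.209\\
\bottomrule
\end{tabular}
\caption{Smallest growth exponent \eqref{eq:alpha} of the score at level $\tau$, rounded up.}\label{tab:alpha}
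\end{table}

\section{Conclusions}\label{sec:con}

We have found the exact range of levels at which a univariate M-quantile extends to a continuous multivariate estimating equation with a unique root in the convex hull. The range contains no non-central level for bounded scores, and it never reaches $\tau=0$. For power scores, one explicit family covers the whole range with nested contours.

Three questions are left open. First, in the plane C2 does not force the weighted form, and our necessity result covers only weighted equations there. Second, we have not treated systems that estimate a scale or scatter parameter jointly with the M-quantile. Third, we have proved that the contours are nested only for power scores.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We use the following classical facts.
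\begin{itemize}
\item \emph{Borsuk--Ulam.} An odd continuous map from a sphere of dimension $j$ into $\R^j$ has a zero.
\item \emph{Fundamental theorem of projective geometry.} A bijection of a real projective space of dimension at least two that preserves collinearity in both directions is induced by an invertible linear map.
\item \emph{Invariance of domain.} A continuous injection of an open subset of $\R^j$ into $\R^j$ has open image.
\item \emph{Brouwer.} A continuous field $\mu$ on a closed ball centered at $\theta_0$, with $(\theta-\theta_0)'\mu(\theta)<0$ on the boundary, has a zero inside.
\end{itemize}

\section{Proof of Lemma~\ref{lem:form}}

By C1, the map $g/\nm g$ on $\Sph$ is homotopic to the identity, so it is onto.

For $a\in\Sph$ let $H_a=\{r:a'r>0\}$. By C2, the origin is not in the convex hull of $g(H_a)$. Hence there is a unit vector $n_a$ with $n_a'g\ge0$ on $H_a$, and by continuity on its closure. The closures of $H_a$ and $H_{-a}$ cover $\R^p$ and $g/\nm g$ is onto, so the halfspaces $\{n_a'z\ge0\}$ and $\{n_{-a}'z\ge0\}$ cover the sphere. Therefore $n_{-a}=-n_a$, however the two vectors were chosen. It follows that $n_a$ is unique and that $n_a'g=0$ on $a^\perp$. The map $a\mapsto n_a$ is odd and has a closed graph, so it is continuous.

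Let $E$ be a subspace of dimension $j<p$. By the Borsuk--Ulam theorem on the unit sphere of $E^\perp$, the vectors $n_a$ with $a\perp E$ span at least $p-j$ dimensions. They are all orthogonal to $g(E)$, so $g(E)$ spans at most $j$ dimensions. For $j=1$ this shows that $g(tr)$ is a multiple of $g(r)$, and by C1 the multiple has the sign of $t$. Thus $g$ induces a surjection of projective space onto itself. The case $j=2$ shows that it preserves collinearity.

If $r_1,\dots,r_j$ are linearly independent, so are $g(r_1),\dots,g(r_j)$. Otherwise, after changing the signs of some $r_i$, the origin would lie in the convex hull of the $g(r_i)$ but not in that of the $r_i$, contrary to C2. The induced map is therefore a bijection that preserves collinearity in both directions.

Hence $g(r)=W(r)Ar$, with $A$ invertible and $W$ continuous and nonzero on the connected set $\R^p\setminus\{0\}$. Replacing $A$ by $-A$ if needed, we get $W>0$. \qed

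\section{Proof of Theorem~\ref{thm:main}: necessity}\label{s:nec}

The functions $g$ and $A^{-1}g$ have the same roots. By Lemma~\ref{lem:form} we may therefore assume throughout this section that $g(r)=W(r)\,r$ is weighted and admissible. We first show that (ii) implies (i).

\begin{lemma}\label{lem:sel}
If $g$ has a continuous selection $T$, then every $P_0\in\GM$ has exactly one root.
\end{lemma}
\begin{proof}
Let $\theta_1$ be a root of $P_0$, and let $B$ be an open ball containing $\theta_1$ and $T(P_0)$. Choose a simplex with vertices $y_1,\dots,y_{p+1}$ whose interior contains $\overline B$. Put $P_i=\mathcal N(y_i,\sigma^2I_p)$ for $i\ge1$ and $\mu_i(\theta)=\int g(y-\theta)\,dP_i(y)$ for $i\ge0$. Each $\mu_i$ is continuous.

For $i\ge1$, as $\sigma\to0$, $\mu_i(\theta)$ tends to $W(y_i-\theta)(y_i-\theta)$ uniformly on $\overline B$. So for small $\sigma$ the points $\mu_1(\theta),\dots,\mu_{p+1}(\theta)$ span a simplex with the origin in its interior, for all $\theta\in\overline B$. Given $(w_0,\theta)\in\R\times B$, the equations
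\[
\sum_{i=0}^{p+1}w_i=1,\qquad\sum_{i=0}^{p+1}w_i\,\mu_i(\theta)=0
\]
then determine $w_i=w_i(w_0,\theta)$ for $i\ge1$. These functions are continuous, affine in $w_0$ and positive at $w_0=0$. Hence the set $U$ of pairs $(w_0,\theta)$ at which all $p+2$ weights are positive is an open connected subset of $\R^{p+1}$.

Let $U_T$ be the subset of $U$ on which $T(\sum w_iP_i)=\theta$. It is closed in $U$. It is also the image, under the continuous injection $w\mapsto(w_0,T(\sum w_iP_i))$, of the set of positive weight vectors for which $T(\sum w_iP_i)\in B$. That set is open in a simplex of dimension $p+1$, and it contains all positive weight vectors near $(1,0,\dots,0)$. By invariance of domain, $U_T$ is open and nonempty. Thus $U_T=U$.

Since $\mu_0(\theta_1)=0$, we have $w_i(w_0,\theta_1)=(1-w_0)\,w_i(0,\theta_1)$ for $i\ge1$. So $(w_0,\theta_1)\in U=U_T$ for all $w_0\in(0,1)$. Letting $w_0\to1$ gives $T(P_0)=\theta_1$.
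\end{proof}

From now on, assume that every $P\in\GM$ has at most one root. Call two nonzero vectors $(h,\ell)$ a \emph{monotone pair} if
\[
\ell'g(r+th)\ge\ell'g(r)\qquad\text{whenever }t>0,\ r\ne0,\ r+th\neq0 .
\]
By continuity, it suffices to check this for a dense set of $r$.

\begin{lemma}\label{lem:pair}
Every $h\neq0$ belongs to a monotone pair $(h,\ell)$, and every monotone pair has $\ell'h>0$. Both statements also hold for the restriction of $g$ to any plane through the origin that contains $u$.
\end{lemma}
\begin{proof}
The vectors $\big(\int g(y+h)\,dP,\ \int g(y)\,dP\big)$ with $P\in\GM$ form a convex subset of $\R^{2p}$. It does not contain the origin, since $-h$ and $0$ cannot both be roots. Separate it from the origin by a hyperplane, take $P=\mathcal N(r,\sigma^2I_p)$, and let $\sigma\to0$. This gives $(\ell_1,\ell_2)\ne0$ with
\[
\ell_1'g(r+h)\ge\ell_2'g(r)\qquad(r\ne0,-h).
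\]
For any $\ell$, the sign of $\ell'g(r)$ is that of $\ell'r$. Hence neither $\ell_1$ nor $\ell_2$ is zero, and the halfspace $\{\ell_2'r>0\}$ is contained in $\{\ell_1'(r+h)\ge0\}$. So $\ell_2=\kappa\ell_1$ with $\kappa>0$.

Put $F=\ell_1'g$ and take $r\notin\R h$. If $\kappa>1$, choose $r$ with $F(r)>0$; then $F(r+jh)\ge\kappa^jF(r)$ for all $j\geq1$. If $\kappa<1$, choose $r$ with $F(r)<0$; then $F(r-jh)\le\kappa^{-j}F(r)$. Both contradict polynomial growth, so $\kappa=1$.

Apply this with $h/j$ in place of $h$. We obtain unit vectors $\ell^{(j)}$ such that
\[
\ell^{(j)\prime}g\big(r+\lfloor jt\rfloor h/j\big)\ge\ell^{(j)\prime}g(r)\qquad(r\notin\R h,\ t>0).
\]
Any limit point $\ell$ of the $\ell^{(j)}$ makes $(h,\ell)$ a monotone pair.

Now let $(h,\ell)$ be any monotone pair. If $\ell'h<0$, then $\ell'g$ passes from positive to negative values along $h$, which is impossible. Suppose that $\ell'h=0$. Then $W$ is nondecreasing along $h$ in $\{\ell'r>0\}$ and nonincreasing along $h$ in $\{\ell'r<0\}$. Approaching $\pm h$ from both halfspaces gives $W(h)=W(-h)$. Moreover, for small $r\ne0$, the value $W(r)$ lies between $W(r-h)$ and $W(r+h)$. Hence $W(r)\to W(h)>0$ as $r\to0$. But C3 gives $W(-xu)/W(xu)=(1-\tau)/\tau\ne1$ for all $x>0$. This contradiction proves $\ell'h>0$.

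The last paragraph applies unchanged in a plane that contains $u$. If $h$ lies in that plane and $(h,\ell)$ is a monotone pair in $\R^p$, then the projection of $\ell$ on the plane is nonzero. It forms with $h$ a monotone pair for the restriction.
\end{proof}

\begin{lemma}\label{lem:harnack}
Inequality \eqref{eq:harnack} holds.
\end{lemma}
\begin{proof}
Restrict $g$ to a plane that contains $r$ and $u$, and identify the plane with $\R^2$. Write $s_\beta=(\cos\beta,\sin\beta)'$ and $s_\beta^\perp=s_{\beta+\pi/2}$. A dot denotes differentiation in $\beta$. All integrals without limits are over $[0,\pi]$.

\medskip\noindent\emph{Step 1: a monotone choice of pairs.}
Let $\Gamma$ be the set of $(\beta,\vartheta)\in\R^2$ such that $|\vartheta-\beta|\le\pi/2$ and $(s_\beta,s_\vartheta)$ is a monotone pair. It is closed and invariant under translation by $(\pi,\pi)$. By Lemma~\ref{lem:pair} and compactness, it lies in a strip $|\vartheta-\beta|\le\pi/2-\varepsilon$ with $\varepsilon>0$, and each vertical section is nonempty. Monotone pairs are preserved by positive combinations of $\ell$ for fixed $h$, and of $h$ for fixed $\ell$. So all vertical and horizontal sections of $\Gamma$ are intervals.

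Let $\vartheta(\beta)$ be the top of the vertical section at $\beta$. We claim that $\vartheta$ is nondecreasing. Fix a height $t$. The complement of the horizontal section at $t$ is the disjoint union of two open sets: those $\beta$ whose vertical section lies below $t$, and those whose vertical section lies above $t$. The first contains all very negative $\beta$ and the second all very large $\beta$. Since the horizontal section is an interval, the first set, which is $\{\vartheta<t\}$, is a left half-line. This proves the claim.

Put $k(\beta)=\tan(\vartheta(\beta)-\beta)$. This function is bounded and $\pi$-periodic, and $(s_\beta,\ s_\beta+k(\beta)s_\beta^\perp)$ is a monotone pair. Reversing the orientation of the plane replaces $\vartheta(\beta)$ by the nondecreasing function $-\vartheta(-\beta)$, and $k(\beta)$ by $-k(-\beta)$. We may therefore assume that $\int k\ge0$.

\medskip\noindent\emph{Step 2: truncation and smoothing.}
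Choose $a\ge0$ so that $\tilde k=\min(k,a)$ has $\int\tilde k=0$. The function $\tilde\vartheta(\beta)=\min\{\vartheta(\beta),\beta+\arctan a\}$ is nondecreasing. Let $\varrho$ be a smooth probability density supported in $[0,1]$, and for large $j$ define
\[
\vartheta_j(\beta)=\int_0^1\tilde\vartheta(\beta-t/j)\,\varrho(t)\,dt,\qquad k_j(\beta)=\tan(\vartheta_j(\beta)-\beta),\qquad \bar k_j=\frac1\pi\int k_j .
\]
The $k_j$ are smooth, $\pi$-periodic and uniformly bounded. They satisfy $k_j\le\tilde k\le k$ and converge to $\tilde k$ almost everywhere. Hence $\bar k_j\le0$ and $\bar k_j\to0$. Also
\begin{equation}\label{eq:convex}
1+k_j^2+\dot k_j=(1+k_j^2)\,\dot\vartheta_j\ge0 .
\end{equation}

Let $x$ be a point with $x's_\beta^\perp>0$ and $(s_\beta+k_j(\beta)s_\beta^\perp)'x>0$, and let $t>0$. With $\ell=s_\beta+k(\beta)s_\beta^\perp$, the monotone pair gives $W(x+ts_\beta)(\ell'x+t)\ge W(x)\,\ell'x$. Since $k_j\le k$, it follows that
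\begin{equation}\label{eq:step}
\log W(x)-\log W(x+ts_\beta)\le\frac{t}{(s_\beta+k_j(\beta)s_\beta^\perp)'x}.
\end{equation}

\medskip\noindent\emph{Step 3: integration along a spiral.}
Fix $j$ and a constant $q_0>0$, and define the $\pi$-periodic functions
\[
q(\beta)=q_0\exp\Big\{-2\int_0^\beta(k_j-\bar k_j)\Big\},\qquad z=q-k_j,\qquad V=1+z^2-\dot z .
\]
Since $\dot q=-2(k_j-\bar k_j)q$, inequality \eqref{eq:convex} gives
\begin{equation}\label{eq:V}
V=(1+k_j^2+\dot k_j)+q^2-2\bar k_jq>0 .
\end{equation}
Let $\rho>0$ solve $\dot\rho=-z\rho$, and put $x(\beta)=\rho(\beta)\{z(\beta)s_\beta+s_\beta^\perp\}$. Direct differentiation and periodicity give
\[
\dot x=-\rho\,V s_\beta,\qquad x(\beta+\pi)=-e^{-m_j}x(\beta),\qquad m_j=\int z=\int q-\pi\bar k_j .
\]
The direction of $x(\beta)$ takes all values as $\beta$ varies. After rescaling $\rho$, we may thus assume that $x(\beta_0)=r$ for some $\beta_0$.

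Divide $[\beta_0,\beta_0+\pi]$ into equal intervals $[\beta_i,\beta_{i+1}]$ of length $\Delta$. Since $\rho V>0$, we have $x(\beta_i)=x(\beta_{i+1})+t_is_{\beta_i^*}$ for some $\beta_i^*\in[\beta_i,\beta_{i+1}]$ and $t_i>0$. As $\Delta\to0$, uniformly in $i$,
\begin{gather*}
t_i=\Delta\,\{(\rho V)(\beta_i)+o(1)\},\qquad x(\beta_{i+1})'s_{\beta_i^*}^\perp=\rho(\beta_i)+o(1),\\
\big(s_{\beta_i^*}+k_j(\beta_i^*)s_{\beta_i^*}^\perp\big)'x(\beta_{i+1})=(\rho q)(\beta_i)+o(1).
\end{gather*}
So \eqref{eq:step} applies at $x(\beta_{i+1})$ in the direction $\beta_i^*$. Summing over $i$ and letting $\Delta\to0$ yields
\[
\log W(-e^{-m_j}r)-\log W(r)\le\int V/q .
\]
Integration by parts gives $\int\dot k_j/q=-2\int k_j(k_j-\bar k_j)/q$. Using \eqref{eq:V} and $\nm{g(x)}=W(x)\nm x$, we obtain
\begin{equation}\label{eq:cost}
\log\frac{\nm{g(-e^{-m_j}r)}}{\nm{g(r)}}\le\int\frac Vq-m_j=\int\frac{1-k_j^2+2k_j\bar k_j}{q}-\pi\bar k_j .
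\end{equation}

\medskip\noindent\emph{Step 4: the constant.}
Let $N(\beta)=\exp\int_0^\beta\tilde k$, which is positive, Lipschitz and $\pi$-periodic. Put $S=\int N^{-2}$ and take $q_0=m/S$. As $j\to\infty$, $q\to q_0N^{-2}$ uniformly. Hence $m_j\to m$, and \eqref{eq:cost} becomes
\[
\log\frac{\nm{g(-e^{-m}r)}}{\nm{g(r)}}\le\frac Sm\int(N^2-\dot N^2).
\]
It remains to show that $S\int(N^2-\dot N^2)\le\pi^2$. This is the planar Blaschke--Santal\'o inequality in analytic form, and we recall its short proof. The complex function
\[
Z(\beta)=N(\beta)\exp\Big\{\frac{\mathrm i\pi}{S}\int_0^\beta N^{-2}\Big\}
\]
satisfies $Z(\beta+\pi)=-Z(\beta)$, so its Fourier series has only odd frequencies. Therefore
\[
\int N^2=\int|Z|^2\le\int|\dot Z|^2=\int\dot N^2+\frac{\pi^2}{S}.\qedhere
\]
\end{proof}

Taking $r=e^mxu$ in \eqref{eq:harnack} and using C3 gives $(1-\tau)\psi(x)\le e^{\pi^2/m}\,\tau\,\psi(e^mx)$ for all $x,m>0$. This is (iii). Thus (ii) implies (i), and (i) implies (iii).

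\section{Proof of Theorem~\ref{thm:main}: sufficiency}\label{s:suf}

\begin{lemma}\label{lem:mono}
Let $\psi$ be a score with $\psi(0+)=0$. Let $G$ be continuous on $\R^p\setminus\{0\}$, with $c_1\psi(\nm r)\le G(r)\le c_2\psi(\nm r)$ for positive constants $c_1,c_2$. Assume that
\begin{equation}\label{eq:H}
G(r_1)\le\exp\Big\{\frac{d(r_1,r_2)^2}{\log(\nm{r_2}/\nm{r_1})}\Big\}\,G(r_2)\qquad(0<\nm{r_1}<\nm{r_2}).
\end{equation}
Put $g(r)=G(r)\,r/\nm r$ and $\mu(\theta)=\int g(y-\theta)\,dP(y)$, where $P$ is not concentrated on a line and $\int\psi(\nm y+a)\,dP(y)<\infty$ for all $a>0$. Then $\mu$ has exactly one zero $\theta_0$, which lies in the relative interior of the convex hull of the support. Moreover, if continuous fields $\mu_j$ converge to $\mu$ locally uniformly, then for large $j$ they have zeros that converge to $\theta_0$.
\end{lemma}
\begin{proof}
The function $g$ is continuous on $\R^p$, and $\mu$ is continuous by dominated convergence.

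Let $h$ be a unit vector and let $r_0\perp h$ be nonzero. Parametrize the line $r_0+\R h$ by $r=r_0+\nm{r_0}\tan\chi\;h$, with $|\chi|<\pi/2$. Then $h'g(r)=G(r)\sin\chi$. For $0<\chi_1<\chi_2$, the corresponding points satisfy $d(r_1,r_2)=\chi_2-\chi_1$ and
\[
\log\frac{\nm{r_2}}{\nm{r_1}}=\int_{\chi_1}^{\chi_2}\tan\chi\,d\chi,\qquad
\log\frac{\sin\chi_2}{\sin\chi_1}=\int_{\chi_1}^{\chi_2}\cot\chi\,d\chi .
\]
By the Cauchy--Schwarz inequality, the product of these two integrals is strictly larger than $(\chi_2-\chi_1)^2$. So \eqref{eq:H} gives $G(r_1)\sin\chi_1<G(r_2)\sin\chi_2$. Replacing $h$ by $-h$ handles $\chi<0$. Hence $h'g$ is strictly increasing along $h$ on every line that misses the origin. By continuity it is nondecreasing on the remaining line. Since $P$ is not concentrated on a line,
\begin{equation}\label{eq:strict}
(\theta_1-\theta_2)'\{\mu(\theta_1)-\mu(\theta_2)\}<0\qquad(\theta_1\neq\theta_2).
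\end{equation}
So $\mu$ has at most one zero.

For existence, let $t>0$. We have $h'g(y-th)\le\nm{g(y)}$ for all $y$, and $h'g(y-th)\le0$ for $\nm y\le t$. For $\nm y\le t/2$ we have $h'g(y-th)\le-c_1\psi(t/2)/3$. Therefore
\[
h'\mu(th)\le\int_{\nm y>t}\nm{g(y)}\,dP(y)-\frac{c_1}{3}\,\psi(t/2)\,P(\nm y\le t/2).
\]
This is negative for large $t$, uniformly in $h$, and Brouwer's theorem gives a zero $\theta_0$.

If $\theta_0$ were not in the relative interior of the convex hull, there would be a vector $a$ with $a'(y-\theta_0)\ge0$ on the support and with strict inequality on a set of positive probability. Then $a'\mu(\theta_0)>0$, a contradiction.

Finally, \eqref{eq:strict} gives $(\theta-\theta_0)'\mu(\theta)<0$ on every sphere centered at $\theta_0$. On a given sphere the same holds for $\mu_j$ when $j$ is large, and Brouwer's theorem proves the last claim.
\end{proof}

Assume (iii). If $\psi(0+)>0$, letting first $x\to0$ and then $m\to\infty$ in \eqref{eq:Lambda} would give $\Lambda(\psi)=0<\lambda_\tau$. So $\psi(0+)=0$. Define
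\[
G(r)=\max\Big\{\tau\,\psi(\nm r),\ (1-\tau)\sup_{m>0}\psi(e^{-m}\nm r)\,e^{-d(r,-u)^2/m}\Big\}.
\]
Then $\tau\psi(\nm r)\le G(r)\le(1-\tau)\psi(\nm r)$. For $x>0$ we have $G(-xu)=(1-\tau)\psi(x)$. Condition (iii) says exactly that $G(xu)=\tau\psi(x)$ for all $x>0$.

The first term of the maximum satisfies \eqref{eq:H} because $\psi$ is nondecreasing. For the second, put $m_1=\log(\nm{r_2}/\nm{r_1})$, and compare the parameter $m$ at $r_1$ with the parameter $m+m_1$ at $r_2$. The arguments of $\psi$ agree, and the triangle and Cauchy--Schwarz inequalities give
\[
\frac{d(r_2,-u)^2}{m+m_1}\le\frac{d(r_1,-u)^2}{m}+\frac{d(r_1,r_2)^2}{m_1}.
\]
So $G$ satisfies \eqref{eq:H}.

As a supremum of continuous functions, $G$ is lower semicontinuous. By \eqref{eq:H}, we have $\limsup_{r\to r_0}G(r)\le G(tr_0)$ for each $t>1$. Also $G(tr_0)\to G(r_0)$ as $t\downarrow1$, because $\psi$ is uniformly continuous on bounded intervals. Hence $G$ is continuous.

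Thus $g(r)=G(r)\,r/\nm r$ is continuous, weighted and admissible, with $b=u$. Lemma~\ref{lem:mono} gives (i) and the final statement of the theorem. Its last claim shows that the unique root is continuous in the mixing weights, which is (ii). \qed

\section{Proofs of Theorems~\ref{thm:family} and~\ref{thm:clt}}\label{s:fam}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Let $s(t)$ be a great circle of unit speed, with velocity $\dot s$. Then $(v's)^2+(v'\dot s)^2\le\nm v^2$. Hence $s\mapsto\arcsin(v's)$ is $1$-Lipschitz for the angle when $\nm v<1$, and by continuity also when $\nm v=1$. For $G=\nm{g_v}$, $m=\log(\nm{r_2}/\nm{r_1})>0$ and $d=d(r_1,r_2)$, this gives
\[
\log G(r_1)-\log G(r_2)\le2\sqrt\alpha\,d-\alpha m\le d^2/m .
\]
Lemma~\ref{lem:mono} now gives existence, uniqueness, the convex hull property and the continuity of $v\mapsto\theta_v$.

The function $f(t)=\exp(-2\sqrt\alpha\arcsin t)$ is strictly decreasing. With $s=r/\nm r$,
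\[
(v-w)'\{g_v(r)-g_w(r)\}=\nm r^\alpha\,(v's-w's)\{f(v's)-f(w's)\}\le0,
\]
with equality only if $(v-w)'r=0$. If $\theta_v=\theta_w$, taking expectations at $r=Y-\theta_v$ shows that $(v-w)'(Y-\theta_v)=0$ almost surely. This forces $v=w$.

A continuous injection of a compact set is a homeomorphism onto its image. By invariance of domain, the image of each sphere $\nm v=a$, $0<a\le1$, is the boundary of the image of the ball $\nm v\le a$. Since $\nm{v(\tau,u)}$ is strictly decreasing in $\tau$, the contours are disjoint and the regions are nested. Equivariance follows from $g_{Ov}(aOr)=a^\alpha O\,g_v(r)$ and uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $g=g_v$, $\theta_0=\theta_v$ and $\mu(\theta)=\E[g(Y-\theta)]$. The function $g$ is homogeneous of degree $\alpha$, Lipschitz on the sphere and smooth off the line $\R v$. Treating separately $\nm h\le\nm r/2$ and $\nm h>\nm r/2$, we get
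\begin{equation}\label{eq:lip}
\nm{g(r+h)-g(r)}\le C\nm h\,(\nm r+\nm h)^{\alpha-1}.
\end{equation}
Under A1 and A3, $\E\nm{Y-\theta_0}^{\alpha-1}<\infty$, because $p\ge2$. By dominated convergence, $M$ is finite and $\mu$ is differentiable at $\theta_0$ with derivative $-M$.

Write $h=h_1s+h_\perp$, with $s=r/\nm r$ and $h_\perp\perp s$. Let $\xi$ be the gradient on the sphere of $\log\nm g$ at $s$, so that $\nm\xi\le2\sqrt\alpha$. Then
\[
h'\nabla g(r)h=\frac{\nm{g(r)}}{\nm r}\big\{\alpha h_1^2+h_1\,\xi'h_\perp+\nm{h_\perp}^2\big\}\ge\frac{\nm{g(r)}}{\nm r}\big(\sqrt\alpha\,|h_1|-\nm{h_\perp}\big)^2 .
\]
For fixed $h\ne0$, the right side vanishes only on a cone of Lebesgue measure zero. Hence $h'Mh>0$.

Let $\theta_t$ be the root after contaminating the distribution of $Y$ with mass $t$ at $y$. By Lemma~\ref{lem:mono}, $\theta_t\to\theta_0$ as $t\downarrow0$. The identity $(1-t)\mu(\theta_t)=-t\,g(y-\theta_t)$ then gives $(\theta_t-\theta_0)/t\to M^{-1}g(y-\theta_0)$.

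By \eqref{eq:lip}, on a bounded set of $\theta$ the functions $y\mapsto g(y-\theta)$ are H\"older in $\theta$ of order $\min(\alpha,1)$, with a square integrable constant. Their $L^2$ bracketing numbers are therefore polynomial, and the class is Glivenko--Cantelli and Donsker \citep[Theorems 19.4 and 19.5]{vdv}. Let $\mu_n$ be the sample version of $\mu$. For $n\ge3$ the sample is almost surely not collinear, so $\mu_n$ has a unique zero $\widehat\theta_v$. Lemma~\ref{lem:mono} gives $\widehat\theta_v\to\theta_0$ almost surely. Asymptotic equicontinuity of the empirical process \citep[Lemma 19.24]{vdv} now yields
\[
-\sqrt n\,\mu(\widehat\theta_v)=\sqrt n\,\mu_n(\theta_0)+o_p(1).
\]
Since $\mu(\widehat\theta_v)=-M(\widehat\theta_v-\theta_0)+o_p(\nm{\widehat\theta_v-\theta_0})$ and $M$ is invertible, the expansion follows. The central limit theorem completes the proof.
\end{proof}

\section{Proofs of the corollaries}\label{s:cor}

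\begin{proof}[Proof of Corollary~\ref{cor:price}]
For (a), let first $x\to\infty$ and then $m\to\infty$ in \eqref{eq:Lambda}; this gives $\Lambda(\psi)=0$. For (b), $\Lambda(\psi)=\inf_{m>0}(\alpha m+\pi^2/m)=2\pi\sqrt\alpha$. For (c), take $m=2\pi^2/\lambda_\tau$ in (iii). Then $\psi(e^mx)\ge e^{\lambda_\tau/2}\psi(x)$, and $\lambda_\tau/2=m\,\alpha(\tau)$. Iterate this $\lfloor m^{-1}\log t\rfloor$ times and use that $\psi$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kbl}]
The function \eqref{eq:kbl} is weighted and admissible, with $b=2u$. Its score is $x/\max(c,x)$ if $c<\infty$ and $x$ if $c=\infty$. So (a) and (b) follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:price}.

For (c), put $\zeta=1-2\tau$ and suppose that every $P\in\GM$ has at most one root. Lemma~\ref{lem:pair} gives a monotone pair $(u,\ell)$ with $\ell'u>0$. The function $g$ commutes with the orthogonal map that fixes $u$ and negates $u^\perp$. Averaging $\ell$ with its image shows that $(u,u)$ is a monotone pair. The derivative of $u'g$ along $u$ is $1-\zeta(2\cos\varphi-\cos^3\varphi)$, where $\varphi=d(r,u)$. Its minimum is $1-\zeta\sqrt{32/27}$, so $\zeta\le\sqrt{27/32}$. This contradicts the assumption on $\tau$. Lemma~\ref{lem:sel} then excludes a continuous selection.

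For the last statement, the derivative of $\log\eta$ is $\zeta\sin\varphi/(1-\zeta\cos\varphi)$. It lies between $0$ and $\zeta/\sqrt{1-\zeta^2}$, which is at most $2$ when $\zeta\le2/\sqrt5$. As in the proof of Theorem~\ref{thm:family} with $\alpha=1$, condition \eqref{eq:H} holds, and Lemma~\ref{lem:mono} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Barczy and P\'ales(2022)]{bp1} Barczy, M. and P\'ales, Zs. (2022). Existence and uniqueness of weighted generalized $\psi$-estimators. arXiv:2211.06026.
\bibitem[Barczy and P\'ales(2024)]{bp2} Barczy, M. and P\'ales, Zs. (2024). Monotone representation and measurability of generalized $\psi$-estimators. arXiv:2412.02783.
\bibitem[Ben\'itez et al.(2002)]{benitez} Ben\'itez, C., Fern\'andez, M. and Soriano, M. L. (2002). Location of the Fermat--Torricelli medians of three points. \emph{Transactions of the American Mathematical Society} 354, 5027--5038.
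\bibitem[Breckling and Chambers(1988)]{bc} Breckling, J. and Chambers, R. (1988). M-quantiles. \emph{Biometrika} 75, 761--771.
\bibitem[Breckling et al.(2001)]{bkl} Breckling, J., Kokic, P. and L\"ubke, O. (2001). A note on multivariate M-quantiles. \emph{Statistics \& Probability Letters} 55, 39--44.
\bibitem[Chaudhuri(1996)]{chaudhuri} Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{Journal of the American Statistical Association} 91, 862--872.
\bibitem[Chen(1996)]{chen} Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. \emph{Statistics \& Probability Letters} 29, 107--115.
\bibitem[Chernozhukov et al.(2017)]{cghh} Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics} 45, 223--256.
\bibitem[Daouia and Paindaveine(2019)]{daouia} Daouia, A. and Paindaveine, D. (2019). From halfspace M-depth to multiple-output expectile regression. arXiv:1905.12718.
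\bibitem[Firpo et al.(2009)]{firpo} Firpo, S., Fortin, N. M. and Lemieux, T. (2009). Unconditional quantile regressions. \emph{Econometrica} 77, 953--973.
\bibitem[Girard and Stupfler(2017)]{girard} Girard, S. and Stupfler, G. (2017). Intriguing properties of extreme geometric quantiles. \emph{REVSTAT} 15, 107--139.
\bibitem[Gonz\'alez-Sanz et al.(2026)]{gonzalez} Gonz\'alez-Sanz, A., Sheng, S., Wu, B. and Avella Medina, M. (2026). The influence function of transport-based quantiles. arXiv:2607.19080.
\bibitem[Hallin et al.(2010)]{hps} Hallin, M., Paindaveine, D. and \v{S}iman, M. (2010). Multivariate quantiles and multiple-output regression quantiles: from $L_1$ optimization to halfspace depth. \emph{Annals of Statistics} 38, 635--669.
\bibitem[Herrmann et al.(2018)]{herrmann} Herrmann, K., Hofert, M. and Mailhot, M. (2018). Multivariate geometric expectiles. \emph{Scandinavian Actuarial Journal} 2018, 629--659.
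\bibitem[Koenker and Bassett(1978)]{koenker} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\bibitem[Kokic et al.(2002)]{kokic} Kokic, P., Breckling, J. and L\"ubke, O. (2002). A new definition of multivariate M-quantiles. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 15--24. Birkh\"auser.
\bibitem[Konen and Paindaveine(2022)]{konen} Konen, D. and Paindaveine, D. (2022). Multivariate $\rho$-quantiles: a spatial approach. \emph{Bernoulli} 28, 1912--1934.
\bibitem[Li and Yau(1986)]{liyau} Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Mathematica} 156, 153--201.
\bibitem[Merlo et al.(2026)]{extremiles} Merlo, L., Bignozzi, V., Petrella, L. and Salvati, N. (2026). Multivariate M-extremiles. arXiv:2610.25492.
\bibitem[Merlo et al.(2024)]{merlo} Merlo, L., Petrella, L., Salvati, N. and Tzavidis, N. (2024). Unified unconditional regression for multivariate quantiles, M-quantiles and expectiles. \emph{Journal of the American Statistical Association} 119, 2154--2165.
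\bibitem[Newey and Powell(1987)]{newey} Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\bibitem[Osband(1985)]{osband} Osband, K. H. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.
\bibitem[Santal\'o(1949)]{santalo} Santal\'o, L. A. (1949). Un invariante af\'in para los cuerpos convexos del espacio de $n$ dimensiones. \emph{Portugaliae Mathematica} 8, 155--161.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\end{document}
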